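# Residual spectrum and entropy: When nothing can be seen beyond coherence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The residual spectrum detects a nonlinear link between time series through a lagged product $X(t)X(t-u)$ of the input. It cannot do so when this product is itself a linear filter of $X$, and we then call the lag $u$ blind. We determine how random an input with prescribed blind lags can be. If the lags $0,\ldots,L$ of a stationary process with finite fourth moment are blind, its Kolmogorov–Sinai entropy is at most $\log\beta_L$, where $\beta_L^{L+1}=\beta_L^L+1$. A geometrically mixing process attains the bound. This follows from sharp bounds on entropy and information dimension for arbitrary finite families of interaction terms, in which the filters may be two-sided, infinitely long and unbounded. For binary inputs, entropy above the logarithm of the golden ratio makes the spectral matrix of every finite set of positive lags non-singular almost everywhere. This threshold is also sharp.

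## 1. Introduction

Coherence describes the part of the connection between two signals that a linear filter can explain. To reach the remaining part, Kimelfeld (1974) and Kedem-Kimelfeld (1975) added lagged products $X(t)X(t-u)$ of the input to the regression. Goto, Zhang, Kedem and Chen (2023) developed this idea into the residual spectrum and derived a test for it. They applied the test to fMRI data, searching over $u\in\{0,\ldots,5\}$.

Their theory assumes that the spectral density matrix of the covariates is non-singular. Mixing does not guarantee this. A binary spike train with a refractory period of $L$ steps satisfies $X(t)^2=X(t)$ and $X(t)X(t-u)=0$ for $1\le u\le L$. With this input, the residual spectra at the lags $0,\ldots,L$ vanish for every response. Such a train can have entropy as large as $\log\beta_L$, where $\beta_L>1$ solves $\beta^{L+1}=\beta^L+1$.

There are much less obvious ways for a lag to be blind. The input may take a continuum of values, and its lagged products may be filters of its whole past and future. Can such an input be more random than the spike train? We prove that it cannot, and we solve the same extremal problem for interaction terms of any degree.

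Several earlier results relate randomness to linear independence. Nowak and Van Veen (1994) characterized the i.i.d. inputs that identify a finite Volterra filter. By a theorem of Rokhlin (1967), the functionals of an ergodic process with positive entropy have a Lebesgue spectral component of infinite multiplicity. Hence some functional is not a linear filter of the process, but this says nothing about a prescribed finite list. Tamir (2022) bounded the entropy rate of a discrete-valued process by means of its own spectral density. Geiger and Koch (2019) bounded the information dimension rate by the average rank of the spectral density matrix. For an input together with its blind lagged products that rank is at most one, which gives only the trivial bound. Their univariate inequality is the degree-one case of Theorem 3.1 (ii).

For polynomial recurrences of finite order, entropy is bounded in terms of the degree (Gromov, 2003; Friedland and Milnor, 1989). Wibmer (2021) expressed the dimension of a monomial difference equation through a covering density, the counterpart of our constant $\mu(\mathcal M)$. A blind lag, however, need not give a recurrence of any finite order. Our main tool is a version of the footprint bound of commutative algebra (see Geil and Høholdt, 2000) that survives errors of small mean square and of small rank.

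Section 2 defines blind lags. Section 3 gives the bounds for real-valued inputs and their sharpness. Section 4 treats arbitrary singularities of the spectral matrix for finite-valued inputs. The proofs are collected in Appendix A.

## 2. Blind lags

Let $X=\{X(t)\}$ be a real strictly stationary process. An *interaction term* is a monomial $m=x_{-u_1}\cdots x_{-u_p}$ with $p\ge1$ and $0=u_1\le\cdots\le u_p$. Its translates are $m_t=x_{t-u_1}\cdots x_{t-u_p}$, and it defines the covariate
$$X_m(t):=X(t-u_1)\cdots X(t-u_p).$$
Throughout, a spectral density is the density of the absolutely continuous part of the spectral measure of the centered process.

Let $\mathcal L$ be a finite, possibly empty, set of terms, and let $\boldsymbol f$ be the spectral density matrix of $(X_m,(X_l)_{l\in\mathcal L})$. The partial spectrum of $m$ given $\mathcal L$ is
$$g_{m|\mathcal L}(\lambda):=\min_{b}\,(1,-b)\boldsymbol f(\lambda)(1,-b)^*,\tag{1}$$
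where $b$ ranges over complex row vectors.

Goto et al. (2023) consider the model
$$X_0(t)=\zeta+\sum_{i=1}^K\sum_{k=-\infty}^\infty b_i(k)X_i(t-k)+\epsilon(t).$$
Take the covariates $X_1,\ldots,X_K$ to be the centered processes of terms $m^{(1)},\ldots,m^{(K)}$, and write $\boldsymbol f_K$ for their spectral density matrix. The residual spectrum is the spectral density of the part of the $K$th summand that is orthogonal to the earlier covariates. It equals
$$f_{G_KG_K}(\lambda)=\Big|\sum_k b_K(k)e^{-\mathrm ik\lambda}\Big|^2\,g_{m^{(K)}|\{m^{(1)},\ldots,m^{(K-1)}\}}(\lambda).\tag{2}$$
The last factor is $\det\boldsymbol f_K/\det\boldsymbol f_{K-1}$ whenever $\boldsymbol f_{K-1}$ is non-singular. Where it vanishes, so does the residual spectrum, however strong the interaction.

We call the lag $u\ge0$ *blind* if $g_{x_0x_{-u}|\{x_0\}}=0$ a.e. When the spectral measures are absolutely continuous, this means that $X(t)X(t-u)$ lies in the closed linear span of $1$ and $\{X(s):s\in\mathbb Z\}$. Blindness is unaffected by adding a constant to $X$.

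We use two measures of randomness. Let $h_n(X)$ be the entropy rate, in natural units, of $\{\lfloor nX(t)\rfloor\}$, and put
$$h(X):=\lim_{j\to\infty}h_{2^j}(X),\qquad d(X):=\limsup_{n\to\infty}\frac{h_n(X)}{\log n}.$$
If $\mathrm E|X(0)|<\infty$, then $h(X)\in[0,\infty]$ is the Kolmogorov–Sinai entropy. It is the usual entropy rate for finite-valued processes, and invertible time-invariant transformations of the signal preserve it. The upper information dimension rate $d(X)\in[0,1]$ distinguishes between processes of infinite entropy.

## 3. Entropy bounds

Let $\mathcal M$ be a finite nonempty set of terms. A monomial in $x_1,\ldots,x_N$, possibly constant, is *standard* if no translate of a member of $\mathcal M$ divides it. Let $s_N$ be the number of standard monomials. Let $\mu_N$ be the largest size of a subset of $\{1,\ldots,N\}$ that contains the index set of no such translate. Define
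$$c(\mathcal M):=\lim_{N\to\infty}\frac{\log s_N}{N},\qquad \mu(\mathcal M):=\lim_{N\to\infty}\frac{\mu_N}{N}.$$
The limits exist by subadditivity. The first is finite exactly when $\mathcal M$ contains a power $x_0^q$.

**Assumption 3.1.** The process $X$ is strictly stationary and $\mathrm E|X(0)|^{2r}<\infty$, where $r$ is the largest degree in $\mathcal M$. For each $m\in\mathcal M$, $\mathcal L_m$ is a finite set of terms of degree lower than that of $m$.

Neither mixing nor ergodicity is assumed. Put
$$\theta_m:=\frac1{2\pi}\mathrm{Leb}\{\lambda\in[-\pi,\pi]:g_{m|\mathcal L_m}(\lambda)>0\},\qquad\theta:=\sum_{m\in\mathcal M}\theta_m .$$
By (2), $\theta_m$ is the fraction of frequencies at which the term $m$ can be seen in the presence of $\mathcal L_m$.

**Theorem 3.1.** *Under Assumption 3.1:*

*(i) if $\theta=0$, then $h(X)\le c(\mathcal M)$;*

*(ii) in all cases, $d(X)\le\mu(\mathcal M)+\theta$.*

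The next theorem shows that both constants are optimal in every hierarchical model.

**Theorem 3.2.** *Suppose that each $\mathcal L_m$ contains, up to translation, all nonconstant proper divisors of $m$.*

*(i) If $c(\mathcal M)<\infty$, there is a finite-valued, stationary, geometrically $\alpha$-mixing process with $\theta=0$ and $h(X)=c(\mathcal M)$.*

*(ii) There is a bounded stationary process with $\theta=0$ and $d(X)=\mu(\mathcal M)$.*

The covariates of the process in (i) satisfy the cumulant assumption of Goto et al. (2023), by their Lemma 3.1. For lagged products we obtain the answer to the question of Section 1.

**Corollary 3.1.** *Consider strictly stationary processes with finite fourth moment.*

*(i) The maximum of $h(X)$ when the lags $0,\ldots,L$ are blind is $\log\beta_L$.*

*(ii) The maximum of $d(X)$ when the lags $1,\ldots,L$ are blind is $1/(L+1)$.*

*(iii) The partial spectrum of $X(t)^2$ given $X$ is positive on a fraction at least $d(X)$ of the frequencies. For $X(t)X(t-u)$ with $u\ge1$, the fraction is at least $d(X)-1/2$.*

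Table 1 lists the thresholds in (i). With the range of lags used by Goto et al. (2023), any input carrying $0.37$ bits per observation or more has a lag that is not blind.

*Table 1. Largest entropy of an input whose lags $0,\ldots,L$ are blind.*

| $L$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| $\beta_L$ | 2 | 1.618 | 1.466 | 1.380 | 1.325 | 1.285 |
| $\log_2\beta_L$ | 1 | 0.694 | 0.551 | 0.465 | 0.406 | 0.362 |

**Example 3.1.** The following construction adapts the anti-integrable limit of Aubry and Abramovici (1990). Let $\xi(t)$ be i.i.d. symmetric signs and let $\sum_k|b(k)|\le1/4$. By the contraction principle, the equation
$$X(t)=\xi(t)\Big(1+\sum_kb(k)X(t-k)\Big)^{1/2}$$
has a unique solution with $\sup_t|X(t)|\le2$. This solution is stationary, and its lag $0$ is blind through a filter that may be infinite on both sides. Since $\xi(t)=\operatorname{sign}X(t)$, we have $h(X)=\log2$. Thus all these processes are extremal for $L=0$.

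**Remark 3.1.** Two hypotheses of Theorem 3.1 (i) cannot be dropped.

First, vanishing on a band is not enough. A Gaussian process with a nonzero spectral density supported in $[-1,1]$ has infinite entropy, while its square has no power at $2<|\lambda|\le\pi$.

Second, $\mathcal L_m$ must have lower degree than $m$. Repeat each value of an i.i.d. normal sequence twice, with a random phase. Then $h(X)=\infty$, but
$$X(t-1)^2=X(t)X(t-1)+X(t-1)X(t-2)-X(t)X(t-2).$$

## 4. Non-singularity for finite-valued inputs

For finite-valued inputs we can treat singularity on an arbitrarily small band, caused by any relation among the covariates.

**Theorem 4.1.** *Let $X$ be strictly stationary with at most $q$ values, and let $\boldsymbol f_K$ be the spectral density matrix of a set $\mathcal V$ of $K$ distinct terms. Let $1\le k\le K$. If $\operatorname{rank}\boldsymbol f_K(\lambda)\le K-k$ on a set of positive measure, then*
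$$h(X)\le\max_{\mathcal M\subset\mathcal V,\ |\mathcal M|=k}c(\mathcal M\cup\{x_0^q\}).$$
*If $\mathcal V$ contains, up to translation, all nonconstant divisors of its members, then equality holds for a geometrically $\alpha$-mixing process with at most $q$ values and $\operatorname{rank}\boldsymbol f_K\le K-k$ everywhere.*

For binary inputs, positive lags and $k=1$, the threshold is $\log\varphi$ with $\varphi=(1+\sqrt5)/2$. It depends neither on the lags nor on their number. In this case there is a quantitative statement. Write $\mathsf H(p):=-p\log p-(1-p)\log(1-p)$.

**Theorem 4.2.** *Let $X$ be strictly stationary and $\{0,1\}$-valued with $h(X)>\log\varphi$. Define $\gamma\in(0,1/2)$ by $\mathsf H(\gamma)=h(X)-\log\varphi$. Let $X_1(t)=X(t)$ and $X_j(t)=X(t)X(t-u_j)$, where $u_2,\ldots,u_K$ are any distinct positive lags. Then*
$$\exp\Big\{\frac1{2\pi}\int_{-\pi}^\pi\log\det\big(2\pi\boldsymbol f_K(\lambda)\big)\,\mathrm d\lambda\Big\}\ge\Big(\frac\gamma8\Big)^K.\tag{3}$$

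By (2), for such inputs the null hypothesis $f_{G_KG_K}=0$ a.e. is equivalent to $b_K\equiv0$, for every choice of lags.

**Remark 4.1.** Goto et al. (2023) assume non-singularity at every frequency, whereas Theorem 4.2 gives it at almost every frequency. Under geometric mixing $\det\boldsymbol f_K$ is analytic, so only finitely many frequencies are exceptional. We have not proved an analogue of Theorem 4.1 for the information dimension of real-valued inputs. We also do not claim that Theorem 3.1 (ii) is sharp for every $\theta>0$.

## Appendix A. Proofs

### A.1. Proof of Theorem 3.1

We show that, on typical sample paths, polynomials of degree $O(N)$ are exponentially close to a space whose dimension is governed by the standard monomials. Such polynomials separate distant paths, so there cannot be too many of these paths.

Put $J:=|\mathcal M|$ and $\boldsymbol X_N:=(X(1),\ldots,X(N))$, and let $|\cdot|$ denote the Euclidean norm of a vector. For $x\in\mathbb C^N$, let $m[x]:=(m_t(x))_{t=1}^N$, with indices read modulo $N$. Put
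$$y(x):=(m[x])_{m\in\mathcal M}\in\mathbb C^{JN},\qquad\nu(x):=\sum_{t=1}^N\max(1,|x_t|^{2r}).$$
The coordinates $y_j$ of $y$ are monomials. By the inequality of arithmetic and geometric means, $|m[x]|^2\le\nu(x)$ for every term of degree at most $r$.

**Lemma A.1.** *Let $\theta'>\theta$. There are a constant $\Lambda$ and, for all large $N$, an orthogonal projection $\Pi$ on $\mathbb C^{JN}$ of rank at most $\theta'N$ and a polynomial map $\ell:\mathbb C^N\to\mathbb C^{JN}$, such that*
$$\deg\ell_j<\deg y_j,\qquad|\ell(x)|^2\le\Lambda\nu(x),\qquad\mathrm E|v(\boldsymbol X_N)|^2=o(N),$$
*where $v(x):=(I-\Pi)y(x)-\ell(x)$.*

*Proof.* We construct the block belonging to each $m\in\mathcal M$. Let $b(\lambda)$ be a measurable minimizer in (1) for $\mathcal L=\mathcal L_m$, obtained for instance from the Moore–Penrose inverse.

Let $2\pi\boldsymbol f^{(N)}(\lambda)$ be the covariance matrix of the transform $N^{-1/2}\sum_{t=1}^N(\cdot)e^{-\mathrm it\lambda}$ of $(X_m,(X_l)_{l\in\mathcal L_m})$. Then $\boldsymbol f^{(N)}$ is a Fejér mean of the spectral measure. The Fejér means of a finite measure converge a.e. to the density of its absolutely continuous part (Zygmund, 1959, Chapter III). Hence
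$$(1,-b)\boldsymbol f^{(N)}(1,-b)^*\to0\quad\text{a.e. on }\{g_{m|\mathcal L_m}=0\}.$$
By Egorov's theorem, there is a set $E$ on which $b$ is bounded and this convergence is uniform, and whose complement has normalized measure at most $\theta_m':=\theta_m+(\theta'-\theta)/J$.

Averaging over $\phi$ shows that some grid $\{\phi+2\pi j/N:0\le j<N\}$, taken modulo $2\pi$, has at most $\theta_m'N$ points outside $E$. The vectors $N^{-1/2}(e^{\mathrm it\lambda})_{t=1}^N$, with $\lambda$ in the grid, form an orthonormal basis. Let $\Pi_m$ project onto the span of those with $\lambda\notin E$. Let $B_l$ be diagonal in this basis, with entries $b_l(\lambda)1_E(\lambda)$. Define the block of $\ell$ to be
$$\sum_{l\in\mathcal L_m}B_l\big(l[x]-\mathrm EX_l(0)\mathbf 1\big)+(I-\Pi_m)\,\mathrm EX_m(0)\mathbf 1 ,$$
where $\mathbf 1=(1,\ldots,1)$. The first two assertions follow because $\|B_l\|$ is bounded uniformly in $N$ and $\nu\ge N$.

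If the vectors $m[\boldsymbol X_N]$ and $l[\boldsymbol X_N]$ are replaced by $(X_m(t))_{t=1}^N$ and $(X_l(t))_{t=1}^N$, Parseval's identity shows that the block of $v$ has mean square $o(N)$. The replacement changes a bounded number of coordinates, each with bounded second moment. It therefore changes $v$ by $O(1)$ in $L^2$. ∎

Let $s_N(D)$ be the number of standard monomials of degree at most $DN$. Put
$$\Psi(D):=\limsup_{N\to\infty}\frac{\log s_N(D)}N,\qquad\chi(a,b):=a+a\log(1+b/a),\qquad\chi(0,b):=0.$$
The function $\chi$ is continuous and increasing in $a$, and $\binom{(a+b)N}{aN}\le e^{N\chi(a,b)}$.

**Lemma A.2.** *Fix $\theta'>\theta$, $M\ge1$, $D\in\mathbb N$, $C_0\ge1$, $\Gamma>0$ and $0<\eta<1/(2r)$. Put $A:=(J+1)(M+1)$, and let $v$ be as in Lemma A.1. There are $\varepsilon>0$ and, for all large $N$, a linear space $V_N$ of functions on*
$$T_N:=\{x\in\mathbb R^N:\nu(x)\le MN,\ |v(x)|\le\varepsilon\sqrt N\}$$
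*with the following properties.*

*(a) Every polynomial $p$ of degree at most $DN$ with $|p|\le C_0^N$ on $\{x\in\mathbb C^N:\nu(x)\le AN\}$ is within $e^{-(\Gamma+1)N}$ of an element of $V_N$, uniformly on $T_N$.*

*(b) With $\rho(\eta):=\chi(r\eta,1)+\chi(r\eta,D)+\chi(\eta,J)$,*
$$\limsup_{N\to\infty}N^{-1}\log\dim V_N\le\Psi(D)+\chi(\theta',D)+\rho(\eta).$$

*Proof. Step 1: auxiliary variables.* Write $\Pi=WW^*$, where $W$ has orthonormal columns, and put $w(x):=W^*y(x)$. Regard $z=(x,w,v)$ as a vector of at most $(1+2J)N$ independent variables, and define
$$R(z):=\ell(x)+Ww+v.$$
At the point $z(x):=(x,w(x),v(x))$ we have $R(z(x))=y(x)$.

Let $\Omega$ be the set of complex $z$ satisfying
$$\nu(x)\le AN,\qquad\sum_i\max(1,|w_i|^2)\le AN,\qquad\sum_j\max(1,|v_j|^2)\le AN.$$
Since $|w(x)|^2\le|y(x)|^2\le J\nu(x)$, for every $\varepsilon>0$ we have
$$(x,w(x),v(x)/\varepsilon)\in\Omega\quad\text{for }x\in T_N.\tag{4}$$
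On $\Omega$ we have $|R|^2\le3(\Lambda+2)AN$. Put $k:=\lceil\eta N\rceil$. For any set $I$ of $k$ distinct indices, the inequality of the means gives, on $\Omega$,
$$\Big|\prod_{j\in I}R_j\Big|\le(|R|^2/k)^{k/2}\le C_1^N,\qquad C_1:=3(\Lambda+2)A/\eta.\tag{5}$$

*Step 2: a norm.* Put $\omega(\alpha):=\max_\Omega|z^\alpha|$. Replacing a coordinate of modulus less than one by $1$ keeps a point in $\Omega$. Hence $\omega(\beta)\le\omega(\alpha)$ whenever $z^\beta$ divides $z^\alpha$.

For $p=\sum p_\alpha z^\alpha$ of total degree at most $DN$, put $\|p\|:=\sum|p_\alpha|\omega(\alpha)$. The set $\Omega$ is invariant under rotation of each coordinate, so Cauchy's inequality gives $|p_\alpha|\omega(\alpha)\le\max_\Omega|p|$. There are at most $C_2^N$ monomials of degree at most $DN$, where $C_2:=2^{D+1+2J}$. Therefore
$$\|p\|\le C_2^N\max_\Omega|p|.\tag{6}$$

*Step 3: reduction.* Call $z^\alpha$ *reducible* if $z^\alpha=z^\beta\prod_{j\in I}y_j(x)$ for a set $I$ of $k$ distinct indices. For each reducible monomial choose one such factorization and set
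$$\mathcal Rz^\alpha:=z^\beta\prod_{j\in I}R_j(z).$$
Let $\mathcal R$ fix the irreducible monomials, and extend it linearly.

This operator does not raise the total degree, and it preserves values at the points $z(x)$. By (5), (6) and $\omega(\beta)\le\omega(\alpha)$, it satisfies $\|\mathcal Rp\|\le(C_1C_2)^N\|p\|$ on polynomials of degree at most $DN$.

Since $\deg\ell_j<\deg y_j$, the operator lowers the degree in $x$ of a reducible monomial by at least $k$. Let $p$ be as in (a). By induction, every reducible monomial in $\mathcal R^ip$ has degree at most $DN-ik$ in $x$. Thus, for $i:=\lceil D/\eta\rceil$, the polynomial $\tilde p:=\mathcal R^ip$ contains only irreducible monomials. Moreover,
$$\tilde p(z(x))=p(x),\qquad\|\tilde p\|\le C_3^N,\qquad C_3:=C_0C_2(C_1C_2)^i .$$
The constant $C_3$ depends on neither $N$ nor $\varepsilon$. This is the reason for using $k$ relations at a time.

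*Step 4: truncation.* By (4), if $\varepsilon\le1$ and $x\in T_N$, the monomials of $\tilde p$ with degree at least $k$ in $v$ contribute at most $\varepsilon^{\eta N}C_3^N$ at $z(x)$. Choose $\varepsilon$ with $\varepsilon^\eta C_3\le e^{-\Gamma-1}$. Let $V_N$ be spanned by the functions $z(x)^\alpha$ for which $z^\alpha$ is irreducible, has total degree at most $DN$, and has degree less than $k$ in $v$. Then (a) holds.

*Step 5: counting.* Let $x^\alpha$ be irreducible. Choose a maximal set $I$ such that $\prod_{j\in I}y_j$ divides $x^\alpha$. Then $|I|<k$, so the variables in this product have indices in some $Q\subset\{1,\ldots,N\}$ with $|Q|=rk$. Deleting the variables indexed by $Q$ from $x^\alpha$ leaves a standard monomial, since otherwise $I$ could be enlarged.

We count the choices of $Q$, the exponents on $Q$, the standard monomial, the monomial in $w$ and the monomial in $v$. With $n_w:=\operatorname{rank}\Pi\le\theta'N$, this gives
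$$\dim V_N\le\binom N{rk}\binom{DN+rk}{rk}s_N(D)\binom{DN+n_w}{n_w}\binom{JN+k}k ,$$
and (b) follows. ∎

**Lemma A.3.** *Let $\kappa,\delta\in(0,1)$ and $\Gamma>0$. Put*
$$M:=2(1+\mathrm E|X(0)|^{2r})/\kappa,\qquad D:=2\lceil2\sqrt M(\Gamma+1)/\delta\rceil,$$
*and suppose that*
$$\Gamma>\Psi(D)+\chi(\theta,D).\tag{7}$$
*Then for all large $N$ there is a set $S_N\subset\mathbb R^N$ of at most $e^{\Gamma N}$ points such that*
$$\mathrm P\{\operatorname{dist}(\boldsymbol X_N,S_N)\le\delta\sqrt N\}\ge1-\kappa .$$

*Proof.* Choose $\theta'$ and $\eta$ so that the bound in Lemma A.2 (b) is less than $\Gamma$. Apply that lemma with $C_0:=(5+4A)^{D/2}$. By Markov's inequality and Lemma A.1, $\mathrm P(\boldsymbol X_N\in T_N)\ge1-\kappa/2-o(1)$.

Let $P$ be the Chebyshev polynomial of the first kind of degree $DN/2$. For $s\in T_N$, define
$$p_s(x):=P\Big(1+\frac{\delta^2-N^{-1}\sum_t(x_t-s_t)^2}{2M}\Big)\Big/P\Big(1+\frac{\delta^2}{2M}\Big).$$
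This polynomial has degree $DN$, and $p_s(s)=1$. The denominator is at least one. It is also at least
$$\tfrac12(1+\delta/\sqrt M)^{DN/2}\ge\tfrac12e^{(\Gamma+1)N}.$$

For complex $x$ with $\nu(x)\le AN$, the argument in the numerator has modulus at most $2+2A$. Since $|P(\zeta)|\le(1+2|\zeta|)^{DN/2}$, we get $|p_s(x)|\le C_0^N$. Hence $p_s$ has an approximant $\hat p_s\in V_N$ as in Lemma A.2 (a).

If $x\in T_N$ and $|x-s|\ge\delta\sqrt N$, the argument in the numerator lies in $[-1,1]$, because $|x-s|^2\le4MN$. In that case $|p_s(x)|\le2e^{-(\Gamma+1)N}$.

Suppose that $T_N$ contained $\lceil e^{\Gamma N}\rceil$ points at mutual distances at least $\delta\sqrt N$. The matrix $(\hat p_s(s'))$ indexed by these points would differ from the identity by at most $3e^{-(\Gamma+1)N}$ in each entry. For large $N$ it would be strictly diagonally dominant, hence invertible. This would give $\dim V_N\ge e^{\Gamma N}$, contrary to Lemma A.2 (b). A maximal $\delta\sqrt N$-separated subset of $T_N$ therefore serves as $S_N$. ∎

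*Completion of the proof.* Choose $a$ so that $X(0)-a$ has no rational atom. We have $h(X-a)=h(X)$ and $|h_n(X-a)-h_n(X)|\le\log2$, so it suffices to bound $h_n(X-a)$.

Let $\Theta(b)$ be the supremum of the entropies of integer-valued variables with mean modulus at most $b$. This function is concave and nondecreasing. Comparison with the geometric law gives $\Theta(0+)=0$ and $\Theta(b)\le\log(1+b)+2$.

Assume (7), and let $G$ be the event in Lemma A.3. Let $\hat{\boldsymbol X}$ be a point of $S_N$ nearest to $\boldsymbol X_N$ on $G$, and let it be $(a,\ldots,a)$ on $G^c$. Put
$$\Delta_t:=\lfloor n(X(t)-a)\rfloor-\lfloor n(\hat X_t-a)\rfloor .$$
The Shannon entropy of $(\lfloor n(X(t)-a)\rfloor)_{t=1}^N$ is at most
$$\log(e^{\Gamma N}+1)+\sum_{t=1}^N\big\{H(\Delta_t1_G)+\mathrm P(G^c)H(\Delta_t\mid G^c)\big\}.\tag{8}$$

Put $c_0:=1+\mathrm E|X(0)-a|$. Then $\mathrm E|\Delta_t|1_{G^c}\le c_0n$. By concavity $p\,\Theta(b/p)$ is nondecreasing in $p$, so the second term in braces is at most $\kappa\Theta(c_0n/\kappa)$.

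For the first term, note that $|\Delta_t|\le n|X(t)-\hat X_t|+1\{\Delta_t\ne0\}$. If $\Delta_t\neq0$, then either $|X(t)-\hat X_t|>\sqrt\delta$, or $X(t)-a$ is within $\sqrt\delta$ of $n^{-1}\mathbb Z$. On $G$, the first alternative occurs for at most $\delta N$ indices. Thus $N^{-1}\sum_t\mathrm E|\Delta_t|1_G\le n\delta+\pi_n(\delta)$, where
$$\pi_n(\delta):=\min\big\{1,\ \delta+\mathrm P(\operatorname{dist}(X(0)-a,n^{-1}\mathbb Z)\le\sqrt\delta)\big\}.$$
Divide (8) by $N$, use the concavity of $\Theta$, and let $N\to\infty$. Whenever (7) holds, we obtain
$$h_n(X-a)\le\Gamma+\Theta(n\delta+\pi_n(\delta))+\kappa\Theta(c_0n/\kappa).\tag{9}$$

(i) We may assume $c(\mathcal M)<\infty$. As $\theta=0$ and $\Psi(D)\le c(\mathcal M)$, condition (7) holds for every $\Gamma>c(\mathcal M)$ and all $\delta,\kappa$. For fixed $n$, let $\delta,\kappa\to0$ in (9). The choice of $a$ gives $\pi_n(\delta)\to0$. Hence $h_n(X-a)\le c(\mathcal M)$ for every $n$.

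(ii) In a standard monomial, the set of indices with exponent at least $r$ contains the index set of no translate of a member of $\mathcal M$. It therefore has at most $\mu_N$ elements. Writing $\mu=\mu(\mathcal M)$, we get
$$s_N(D)\le(r+1)^N\binom{DN+\mu_N}{\mu_N},\qquad\Psi(D)\le\log(r+1)+\chi(\mu,D).$$
Fix $\kappa\in(0,1)$, and take $\delta=1/n$ and $\Gamma=(\mu+\theta+\kappa)\log n$. Then $D=O(n\log n)$, so the right side of (7) is at most $(\mu+\theta)\log n+O(\log\log n)$. Thus (7) holds for large $n$, and (9) gives
$$h_n(X-a)\le(\mu+\theta+2\kappa)\log n+O(1).$$
Divide by $\log n$, let $n\to\infty$, and then let $\kappa\to0$. ∎

### A.2. Proof of Theorem 3.2

Let $L$ be the largest lag occurring in $\mathcal M$.

(i) Consider the sequences in $\{0,1,\ldots\}^{\mathbb Z}$ that do not dominate, coordinatewise, the exponent sequence of any translate of a member of $\mathcal M$. Since $\mathcal M$ contains a power $x_0^q$, they form a shift of finite type over $\{0,\ldots,q-1\}$. Its words of length $N$ are the exponent vectors of the standard monomials, so its topological entropy is $c(\mathcal M)$.

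Any two words can be joined by any block of at least $L$ zeros, so the shift is mixing. Its measure of maximal entropy is then the law of a function $X$ of a stationary, irreducible, aperiodic finite Markov chain (Parry, 1964). This process is geometrically $\alpha$-mixing, and $h(X)=c(\mathcal M)$.

We now use the lifting of monomials to falling factorials, due to Hartshorne (1966). If $m=\prod_sx_s^{a_s}\in\mathcal M$, then for each $t$ some $s$ satisfies $X(t+s)<a_s$. Hence
$$\prod_s\prod_{i=0}^{a_s-1}\big(X(t+s)-i\big)=0.\tag{10}$$
Expanding (10) writes $X_m(t)$ as a constant plus a finite linear combination of translates of the processes $X_l$, $l\in\mathcal L_m$. Therefore $\theta=0$.

(ii) Take the indicator of a set attaining $\mu_N$, append $L$ zeros, and repeat the result periodically with a uniform random phase. A weak limit point as $N\to\infty$ is a stationary binary process $\xi$ with mean $\mu(\mathcal M)$. Its support contains the index set of no translate of a member of $\mathcal M$.

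Put $X(t):=\xi(t)U(t)$, where the $U(t)$ are i.i.d. uniform on $[1,2)$ and independent of $\xi$. Then $X_m\equiv0$ for $m\in\mathcal M$, so $\theta=0$. Conditioning on $\xi$ gives $h_n(X)\ge\mu(\mathcal M)\log n$. Theorem 3.1 (ii) gives the reverse inequality for $d(X)$. ∎

### A.3. Proof of Corollary 3.1

Apply Theorems 3.1 and 3.2 with $\mathcal L_m=\{x_0\}$.

For $\mathcal M=\{x_0x_{-u}:0\le u\le L\}$, the standard monomials are the squarefree ones whose indices differ by more than $L$. Thus $s_N=s_{N-1}+s_{N-L-1}$, and $c(\mathcal M)=\log\beta_L$. This proves (i).

For $\mathcal M=\{x_0x_{-u}:1\le u\le L\}$, we have $\mu(\mathcal M)=1/(L+1)$, which proves (ii). Finally, $\mu(\{x_0^2\})=0$ and $\mu(\{x_0x_{-u}\})=1/2$ for $u\ge1$, which proves (iii). ∎

### A.4. Proof of Theorem 4.1

Put $\mathcal F_t:=\sigma(X(s):s\le t)$ and $\boldsymbol Y(t):=(X_m(t))_{m\in\mathcal V}$. Let $\Sigma$ be the covariance matrix of the one-step linear prediction error of $\boldsymbol Y$, and let $n$ be its rank.

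We first show that $n\le K-k$, and we may assume $n\ge1$. The Wold decomposition gives a $K\times n$ matrix function $\Phi$ with entries in the Hardy space $H^2$ such that $\Phi(0)\Phi(0)^*=\Sigma$ and
$$2\pi\boldsymbol f_K(\lambda)\succeq\Phi(e^{-\mathrm i\lambda})\Phi(e^{-\mathrm i\lambda})^*\quad\text{a.e.}$$
Some $n\times n$ minor of $\Phi$ is nonzero at the origin. It belongs to $H^{2/n}$, so it is nonzero a.e. on the unit circle. Hence $\operatorname{rank}\boldsymbol f_K\ge n$ a.e., and the hypothesis gives $n\le K-k$.

Order monomials lexicographically, comparing the exponents of the latest variable first. This order respects translation and multiplication. By Gaussian elimination, $\ker\Sigma$ contains $k$ vectors $a$ whose polynomials $\sum_{m\in\mathcal V}a_mm$ have distinct leading monomials. Let $\mathcal M$ be the set of these monomials. For each of the $k$ vectors, $a^\top\boldsymbol Y(t)$ is a.s. equal to an $\mathcal F_{t-1}$-measurable variable.

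Condition on $\mathcal F_0$, and let $S$ be the finite support of the conditional law of $\boldsymbol X_N$. For almost every past, $a^\top\boldsymbol Y(t)$ agrees on $S$ with a function of $x_1,\ldots,x_{t-1}$, and hence with a polynomial in these variables. Every monomial of that polynomial is smaller than any monomial containing $x_t$. Also, substituting the known values for variables with nonpositive index can only make a monomial smaller.

It follows that every translate of a member of $\mathcal M$ involving only $x_1,\ldots,x_N$ agrees on $S$ with a linear combination of smaller monomials. The same holds for $x_t^q$, because $X$ has at most $q$ values.

The order is a well-ordering of the monomials in $x_1,\ldots,x_N$. Hence the standard monomials of $\mathcal M\cup\{x_0^q\}$ span all functions on $S$, and $|S|$ is at most their number $s_N$. This step is the footprint bound. We conclude that
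$$Nh(X)=H(\boldsymbol X_N\mid\mathcal F_0)\le\log s_N,$$
which proves the inequality.

For equality, take a maximizing $\mathcal M$ and the process constructed in A.2 (i) for $\mathcal M\cup\{x_0^q\}$. At every frequency, the identities (10) for $m\in\mathcal M$ give $k$ null vectors of $\boldsymbol f_K(\lambda)$. The vector belonging to $m$ has entry one at $m$, and its other nonzero entries belong to terms of lower degree. The $k$ vectors are therefore linearly independent. ∎

### A.5. Proof of Theorem 4.2

Reordering the covariates does not change the determinant, so assume $u_2>\cdots>u_K$. Let $\Sigma$ and $\mathcal F_t$ be as in A.4. By the matrix Szegő formula (Wiener and Masani, 1957), the left side of (3) equals $\det\Sigma$.

We have $\det\Sigma=\prod_j\sigma_j^2$, where $\sigma_j^2$ is the error variance of the best linear predictor of $X_j(0)$ from a constant, the past of all covariates, and $X_1(0),\ldots,X_{j-1}(0)$. It suffices to prove that $\sigma_j^2\ge\gamma/8$ for each $j$.

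Let $j\ge2$ and $u:=u_j$. Up to an $\mathcal F_{-1}$-measurable summand, the prediction error has the form
$$X(0)\{X(-u)-a\},\qquad a=c_1+\sum_{2\le i<j}c_iX(-u_i).$$
The variable $a$ is $\mathcal F_{-u-1}$-measurable. Put $Z(-u):=1\{X(-u)\ne1\{a>1/2\}\}$, and define $Z(t)$ for all $t$ by shifting. Then $|X(-u)-a|\ge Z(-u)/2$. Moreover, $Z(0)$ and $X(0)$ determine each other given $\mathcal F_{-1}$.

Put $p:=\mathrm P(Z(0)=1\mid\mathcal F_{-1})$ and $p^*:=\min(p,1-p)$. Then $h(X)=\mathrm E\mathsf H(p)$ and $\mathrm Ep=\mathrm EZ(-u)$. Taking the conditional variance of the prediction error given $\mathcal F_{-1}$ yields
$$\sigma_j^2\ge\tfrac14\mathrm E[Z(-u)p(1-p)]\ge\tfrac18\mathrm E[Z(-u)p^*].\tag{11}$$

Since $\varphi^{-1}+\varphi^{-2}=1$, Gibbs' inequality gives $\mathsf H(p)\le(1+p)\log\varphi$. Therefore
$$\mathrm E[(1-Z(-u))\mathsf H(p)]\le(1-\mathrm EZ(-u)+\mathrm Ep)\log\varphi=\log\varphi .$$
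Subtracting this from $h(X)$ and using Jensen's inequality, we obtain
$$\mathsf H(\gamma)\le\mathrm E[Z(-u)\mathsf H(p)]=\mathrm E\,\mathsf H(Z(-u)p^*)\le\mathsf H\big(\mathrm E[Z(-u)p^*]\big).$$
As $\mathsf H$ is increasing on $[0,1/2]$, we have $\mathrm E[Z(-u)p^*]\ge\gamma$. Now (11) gives $\sigma_j^2\ge\gamma/8$.

For $j=1$, take $p:=\mathrm P(X(0)=1\mid\mathcal F_{-1})$. Then $\mathsf H(\gamma)\le h(X)\le\mathsf H(\mathrm Ep^*)$, so $\sigma_1^2\ge\mathrm E[p(1-p)]\ge\gamma/2$. ∎
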